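# CTL\* Verification and Synthesis with Definable Solutions: A Horn Translation Complete for All Local Proofs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work gives a polynomial translation of CTL\* verification into Existential Horn Clauses (EHCs), and determines exactly when the clauses have a solution expressible in the background theory.

The translation of Carelli and Grumberg is complete when arbitrary relations count as solutions. When solutions must be formulas, it can fail on a specification and succeed on an equivalent one.

We construct a translation, $\mathsf{Duel}$, that is sound and semantically complete over every first-order structure with an infinite domain. Its clauses have a first-order definable solution exactly when the program has a *local proof*. This is a proof by any sound rule whose premises concern a state and its successors, with liveness certified by a definable preorder. The rule may depend on the program, but it may not count successors or introduce auxiliary data variables. It follows that definable solvability is closed under logical consequence, and that $\mathsf{Duel}$ is strictly stronger than the earlier translation. The characterization extends to synthesis from partial programs and to the modal $\mu$-calculus.

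$\mathsf{Duel}$ stores a finite but unbounded memory in one data variable. A fixed local rule cannot replace it in general. Over a simple decidable theory, no local rule for $EF\,goal$ is as strong. Over linear integer arithmetic, an equally strong local rule needs doubly exponentially many predicates for some specifications.

## 1 Introduction

This work studies which CTL\* properties of infinite-state programs can be proved through Horn clauses when the solution has to be written as formulas.

Existential Horn Clauses [3] add existential quantifiers and well-foundedness requirements to constrained Horn clauses. Carelli and Grumberg [6] give a polynomial translation, $\mathsf{Trans}$, that turns a program $P$ and a CTL\* formula $\phi$ into EHCs that are satisfiable iff $P\models\phi$. They also use it to fill holes in programs. As they point out, their completeness theorem is semantic: the satisfying relations need not be expressible in the theory. A solver, however, returns formulas.

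The difference matters even for a loop that halves an integer (Section 4). To prove a disjunction, $\mathsf{Trans}$ sorts the states according to the disjunct they satisfy. To prove an existential path formula, it predicts the values of its temporal subformulas. Such information may be undefinable even when the property has a short proof.

Already a true safety property may have no inductive invariant in linear arithmetic. We therefore ask that the translation lose none of the proofs that do exist. We formalize this by *local proofs*, which may use arbitrary definable predicates on states and transitions, one-step premises, and ranking or transition-invariant arguments. The reasoning that leads from the premises to $\phi$ is unrestricted, provided it is valid in all transition systems. Our results are as follows.

- There is a polynomial translation $\mathsf{Duel}$ whose clauses have a definable solution iff a local proof exists (Theorem 4). The only assumption on the background structure is that its domain is infinite.
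- If $\mathsf{Duel}$ has definable solutions for some formulas, then it has one for each of their logical consequences. Thus supplying lemmas or rewriting the specification never adds proving power. It also has a definable solution whenever $\mathsf{Trans}$ does (Theorem 5).
- The characterization holds for synthesis (Theorem 6) and for the modal $\mu$-calculus (Theorem 9).
- A translation that assigns one local rule to each formula, as $\mathsf{Trans}$ does, cannot have this strength over all structures, whatever its size (Theorem 7). Over linear integer arithmetic alone, it needs doubly exponentially many predicates (Theorem 8).

The translation lets an opponent make all the predictions. The opponent asserts that $\phi$ fails and announces truth values for its subformulas. The solver synthesizes a finite-memory strategy that exposes a contradiction. The clauses allow any finite amount of memory, so a single set of clauses can imitate every local proof.

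**Related work.** $\mathsf{Trans}$ builds on the deductive system of Kesten and Pnueli [14]. Other reductions to Horn-like constraints go through games [2] or first-order fixpoint logic [16, 19]. Their completeness results are semantic or assume a sufficiently expressive assertion language. Theorem 4 holds in a given first-order language, however weak.

Finite abstractions with fairness constraints are complete for linear-time [13] and branching-time properties [9, 17], provided the required predicates are available. Bruns and Godefroid [5] observed that evaluating a formula compositionally on an abstraction is weaker than asking whether all concretizations satisfy it. Godefroid and Huth [11] recover the lost precision on partial models by rewriting the formula, at exponential cost for the $\mu$-calculus.

The closest idea to ours is that of *guidable automata*, due to Colcombet and Löding [7]. A guidable tree automaton can follow the runs of any automaton for a smaller language, and the guide comes from a strategy in a finite emptiness game. We use the same principle. We add a polynomial description by clauses, the transfer of definable liveness certificates, and the lower bounds.

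Encoding witnesses of path quantifiers by directions goes back to Emerson and Sistla [10], and is used in finite-state synthesis by Bloem, Schewe and Khalimov [4]. Cook and Koskinen [8] prove existential properties by restricting nondeterminism and then reasoning universally. Lemma 4 uses the transition profiles familiar from Büchi's complementation argument.

## 2 Preliminaries

### 2.1 EHCs and definable solutions

Fix a first-order structure $\mathcal M$ with an infinite domain, and an element $0$ of that domain. We also allow variables of finite range, which abbreviate tuples of Boolean variables. *Definable* means first-order definable in $\mathcal M$, with parameters.

An EHC is either an implication or a clause $dwf(r)$. The body of an implication is a conjunction of constraints and uninterpreted predicates, and its head is an existentially quantified conjunction of the same kind. Disjunction and negation can be expressed by auxiliary clauses [6, Section 2.1], and we use them freely. The clause $dwf(r)$ requires $r$ to be contained in a finite union of well-founded relations.

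A *solution* is an interpretation of the predicates that satisfies all clauses. It is *definable* if all its relations are. We use the following consequence of Ramsey's theorem [18].

**Fact 1.** If $dwf(r)$ holds, there is no infinite sequence $y_0,y_1,\dots$ with $r(y_i,y_j)$ for all $i<j$.

### 2.2 CTL\* verification

A program $P$ consists of variables $v$, formulas $init(v)$ and $next(v,v')$, and fairness assertions $J_1,\dots,J_k$. States may have no successors. Path quantifiers range over infinite paths, and $P\models\phi$ means that all initial states satisfy $\phi$.

We replace the fair quantifier $E_f\psi$ by $E(\bigwedge_j GF J_j\wedge\psi)$ and treat $A_f$ dually. We may then assume that $\phi$ is built with $\neg,\wedge,X,U,E$ from assertions, which we call *atoms*. The fairness assertions count as atoms.

A *transition system* is any set of states with an interpretation of $init$, $next$ and the atoms. It need not be related to $\mathcal M$. We use two standard facts; see [20] for the first and [12] for the second.

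**Fact 2.** From an LTL formula one can compute in polynomial time Boolean formulas $\iota(x)$, $\tau(x,\ell,x')$ and $acc(x)$. They describe the initial states, the transitions on the letter $\ell$, and the accepting states of an equivalent nondeterministic Büchi automaton.

**Fact 3.** Consider a two-player game on a possibly infinite graph. A player who cannot move loses, and infinite plays are judged by an $\omega$-regular condition on a finite labelling. Then every position is won by one of the players. Each player has a single finite-memory strategy, with a fixed initial memory value, that wins from all of that player's winning positions.

### 2.3 Local proofs

Take finitely many unary symbols, including $init$ and the atoms, and finitely many binary symbols other than $next$. A *step formula* $\beta(v,v')$ is a Boolean combination of unary symbols applied to $v$ or $v'$ and binary symbols applied to $(v,v')$.

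A *one-step premise* is a sentence $\forall v:\gamma(v)$, where $\gamma$ is a Boolean combination of unary symbols applied to $v$ and of formulas
$$\exists v': next(v,v')\wedge\beta(v,v').$$
Such premises express inductiveness, Hoare triples, and the existence of a successor with given properties.

A *monitor* $\mathcal A$ consists of a finite set $Q$, a number $\kappa\ge1$ of marks, and step formulas $\beta_{q,q'},\beta^1_{q,q'},\dots,\beta^\kappa_{q,q'}$ for $q,q'\in Q$. For a transition system $K$, the graph $K\times\mathcal A$ has an edge from $(s,q)$ to $(s',q')$ when $next(s,s')\wedge\beta_{q,q'}(s,s')$ holds. The edge carries mark $j$ if $\beta^j_{q,q'}(s,s')$ holds as well. The *liveness premise* of $\mathcal A$ says that no infinite path of this graph carries every mark infinitely often.

**Definition 1.** A *certificate* for a marked graph is a preorder $\succeq$ on its vertices that contains all edges and admits no *bad sequence*. A bad sequence is an infinite sequence $y_0\succeq y_1\succeq\cdots$ in which, for every mark $j$, infinitely many pairs $(y_t,y_{t+1})$ are edges with mark $j$.

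A certificate implies the liveness premise. For example, suppose a ranking function $\delta$ never increases along edges and decreases along marked edges. Then $\delta(y)\ge\delta(y')$ is a certificate. Inductive transition invariants also yield certificates, as Lemma 3 and the proof of Theorem 5 show.

Several monitors can be merged into one by disjoint union, after repeating marks so that all have the same $\kappa$. Their certificates merge in the same way.

**Definition 2.** A *local rule* consists of finitely many one-step premises and a monitor. It is *sound for $\phi$* if every transition system that satisfies the one-step premises and the liveness premise, under some interpretation of the remaining symbols, satisfies $\phi$.

The rule *applies definably* to $P$ if the remaining symbols have a definable interpretation under which the one-step premises hold and $P\times\mathcal A$ has a definable certificate. A *local proof* of $P\models\phi$ is a definable application of a rule that is sound for $\phi$.

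We also need a formulation by abstractions. Given an interpretation of the symbols, define the following.

- The *colour of a state* is the set of unary symbols true in it.
- The *colour of a transition* consists of the colours of its two ends and the set of binary symbols true on it.
- The *type* of a state is the pair $(a,C)$ of its colour and the set of colours of its outgoing transitions.

Whether a state satisfies a one-step premise depends only on its type. A monitor is the same thing as a finite automaton with marked transitions that reads transition colours. Let $L(\mathcal A)$ be the set of colour sequences that have a suffix on which some run of $\mathcal A$, from any state, sees every mark infinitely often. The liveness premise says that no path has its colour sequence in $L(\mathcal A)$.

**Definition 3.** A *finite abstraction* of $P$ is a definable interpretation of finitely many symbols, together with a monitor $\mathcal A$ such that $P\times\mathcal A$ has a definable certificate. A *concretization* is a transition system that interprets the same symbols, has only types that occur in $P$, and satisfies the liveness premise of $\mathcal A$. The abstraction *proves* $\phi$ if all concretizations satisfy $\phi$.

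## 3 Reduction of CTL\* verification to EHC satisfiability

We first describe a game between Prover (she) and Refuter (he) on a transition system. It uses a finite set of *claims* $b$, a finite set of *challenges*, and a symbol $*$ that is not a challenge.

A *position* is a triple $(s,b,d)$, where $s$ is a state and $d$ is a challenge or $*$. Its *letter* is obtained by replacing $s$ with the set of atoms true in $s$. The rules are given by conditions $start(\ell)$, $legal(\ell,d')$ and $ok(\ell,\ell')$ on letters and challenges, and by an $\omega$-regular set $\Theta$ of letter sequences. The condition $start$ implies $d=*$.

To play from a state $s$, Refuter chooses $b$ such that $(s,b,*)$ satisfies $start$. A round from a position $(s,b,d)$ has two steps.

1. Either Prover issues a legal challenge $d'$ and Refuter chooses a successor $s'$ of $s$, or Prover chooses $s'$ herself and $d'=*$.
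2. Refuter chooses a claim $b'$ such that $ok$ holds between the old position and the new position $(s',b',d')$.

A player who cannot move loses. Refuter wins an infinite play iff its letter sequence is in $\Theta$.

A *refutation tree* is a tree labelled by letters such that:

- the root satisfies $start$, and $ok$ holds between each node and each of its children;
- for every challenge $d'$ that is legal at a node, some child has $d'$ as its last component;
- every infinite branch is in $\Theta$.

We view such a tree as a transition system. The game is *adequate for $\phi$* if it has two properties.

**(A1)** In every transition system, Refuter wins from every state that violates $\phi$.

**(A2)** The root of every refutation tree violates $\phi$.

**The game for CTL\*.** Let $E\psi_1,\dots,E\psi_n$ be the quantified subformulas of $\phi$, with inner ones listed first. A claim is a vector $b\in\{0,1\}^n$. For a subformula $\chi$, let $\chi^b$ result from replacing each outermost $E\psi_i$ by the variable $b_i$.

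The challenges are $0,1,\dots,n$. Challenge $i\ge1$ means "begin a witness for $E\psi_i$" and is legal when $b_i$ holds. Challenge $0$ means "continue the current witness" and is legal when $d\ne*$. The condition $start$ is $d=*\wedge\neg\phi^b$, and $ok$ is always true. The set $\Theta$ is defined by the LTL formula
$$\bigwedge_{i=1}^n G\Big((\neg b_i\to\neg\psi_i^b)\ \wedge\ \big(X(d=i\wedge XG\,d=0)\to\psi_i^b\big)\Big).$$

**Lemma 1.** This game is adequate for $\phi$.

*Proof.* For (A1), Refuter always claims the true values of the formulas $E\psi_i$. On challenge $i\ge1$ he fixes a path from the current state that satisfies $\psi_i$, and takes its first step. On challenge $0$ he continues along the path fixed last. This is possible because the previous round was also a challenge. Hence he can always move.

Since his claims are true, $\psi_i^b$ and $\psi_i$ agree on every suffix of an infinite play. The first conjunct of $\Theta$ holds because each suffix is a path. The second holds because the challenges $i,0,0,\dots$ make the play follow a witness for $E\psi_i$.

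For (A2), we show by induction on $i$ that $b_i$ is the truth value of $E\psi_i$ at every node. By the induction hypothesis, $\psi_i^b$ and $\psi_i$ agree on all paths. If $b_i$ is false at a node, the first conjunct shows that no infinite path from that node satisfies $\psi_i$. If $b_i$ is true, the challenges $i,0,0,\dots$ are successively legal and give an infinite path. It satisfies $\psi_i$ by the second conjunct. Finally, the root satisfies $\neg\phi^b$, and hence $\neg\phi$. ∎

**The clauses.** Let $\iota,\tau,acc$ describe a Büchi automaton for $\Theta$, as in Fact 2. Let $m$ be a fresh variable over the domain of $\mathcal M$, and put $w=(v,b,d,m)$ and $y=(w,x)$. A condition on letters is applied to $w$ by evaluating the atoms at $v$; it does not depend on $m$. We abbreviate
$$e(y,y')\ :=\ reach(y)\wedge next(v,v')\wedge step(w,w')\wedge\tau(x,w,x').$$
The set $\mathsf{Duel}(P,\phi)$ consists of the following clauses over the uninterpreted predicates $win$, $ask$, $go$, $step$, $reach$, $r$ and $f$.

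1. $init(v)\wedge start(w)\wedge m=0\ \to\ win(w)$
2. $win(w)\ \to\ \big(\exists d': legal(w,d')\wedge ask(w,d')\big)\vee\big(\exists v': next(v,v')\wedge go(w,v',*)\big)$
3. $ask(w,d')\wedge next(v,v')\ \to\ go(w,v',d')$
4. $go(w,v',d')\wedge next(v,v')\wedge ok(w,w')\ \to\ \exists m': step(w,w')\wedge win(w')$
5. $init(v)\wedge start(w)\wedge m=0\wedge\iota(x)\ \to\ reach(y)$
6. $e(y,y')\ \to\ reach(y')$
7. $e(y,y')\wedge acc(x)\ \to\ r(y,y')$
8. $e(y,y')\wedge r(y',y'')\ \to\ r(y,y'')$
9. $dwf(r)$
10. $win(w)\wedge win(w')\wedge m\ne m'\ \to\ f(m,m')$
11. $dwf(f)$

**Explanation of Clauses 1–4.** These describe a strategy for Prover with memory $m$. The claims $b$ and $b'$ are universally quantified, so the solution never has to determine them.

**Explanation of Clauses 5–9.** These check that no play following the strategy is in $\Theta$. We call an $e$-edge *marked* if its source satisfies $acc$.

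**Explanation of Clauses 10–11.** These can be satisfied exactly when $win$ uses finitely many memory values. Infinitely many values contradict Fact 1. Inequality on a finite set is a finite union of single pairs, each of which is well-founded.

**Theorem 1 (complexity).** $\mathsf{Duel}(P,\phi)$ can be computed in time polynomial in the sizes of $P$ and $\phi$.

*Proof.* The conditions $start$ and $legal$ and the LTL formula for $\Theta$ have polynomial size. Apply Fact 2. ∎

In the next three subsections we use only the adequacy of the game and the bisimulation invariance of $\phi$.

### 3.1 Soundness

**Lemma 2.** Let $K$ be any transition system, and let $m$ range over any set containing $0$. Suppose that Clauses 1–6 hold in $K$ and that no $e$-path has infinitely many marked edges. Then $K\models\phi$.

*Proof.* Suppose an initial state violates $\phi$. Let Refuter follow a winning strategy from it, which exists by (A1). Prover maintains a memory value for which $win(w)$ holds.

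Initially she uses Clause 1. In each round, Clause 2 gives her a move. Once the successor is chosen, $go(w,v',d')$ holds by Clause 2 or 3. After Refuter's new claim, Clause 4 gives the next memory value.

Neither player gets stuck, so the play is infinite and belongs to $\Theta$. Take an accepting run of the automaton on it. By Clauses 5 and 6, the play and the run form an $e$-path with infinitely many marked edges, a contradiction. ∎

**Lemma 3.** If Clauses 7–9 hold, then
$$y\succeq y'\iff\forall y'':\ r(y',y'')\to r(y,y'')$$
is a certificate for the marked graph $e$.

*Proof.* The relation is a preorder, and it contains $e$ by Clause 8. Suppose there is a bad sequence, and let $z_0,z_1,\dots$ be the targets of its marked edges. For $i<j$, the source $u$ of the edge into $z_j$ satisfies $z_i\succeq u$. Clause 7 gives $r(u,z_j)$, so $r(z_i,z_j)$. This contradicts Fact 1. ∎

**Theorem 2 (soundness).** If $\mathsf{Duel}(P,\phi)$ has a solution, then $P\models\phi$.

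*Proof.* Combine Lemmas 2 and 3. ∎

### 3.2 Relative completeness

**Theorem 3 (semantic completeness).** If $P\models\phi$, then $\mathsf{Duel}(P,\phi)$ has a solution.

*Proof.* Suppose Refuter has a winning strategy from an initial state $s$. The finite plays that follow it form a refutation tree. Mapping each play to its last state is a bisimulation, because Prover may move to any successor. By (A2), $s$ violates $\phi$, a contradiction.

By Fact 3, Prover therefore has a finite-memory strategy that wins from all starting positions over initial states. Identify its memory values with domain elements, the initial one with $0$.

Let $win$ describe the reachable positions together with their memory values, and let $ask$, $go$ and $step$ describe the moves from them. Let $reach$ and $r$ be the least relations satisfying Clauses 5–8, and let $f$ be inequality on the memory values. An infinite $r$-chain would yield a play that follows the strategy and belongs to $\Theta$. Hence $r$ is well-founded, and all clauses hold. ∎

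### 3.3 Completeness for local proofs

The following lemma shows that definable certificates depend only on the language of the monitor.

**Lemma 4 (transfer of certificates).** Fix a definable interpretation of the symbols in $P$, and monitors with $L(\mathcal B)\subseteq L(\mathcal A)$. If $P\times\mathcal A$ has a definable certificate, then so does $P\times\mathcal B$.

*Proof.* Let $\succeq$ be the given certificate. Write $y\succ_j y'$ if there is an edge $(z,z')$ with mark $j$ such that $y\succeq z$ and $z'\succeq y'$.

For a finite word $u$ of transition colours, let $R_u(s,s')$ hold if, for every run of $\mathcal A$ on $u$ from a state $q$ to a state $q'$,

- $(s,q)\succeq(s',q')$, and
- $(s,q)\succ_j(s',q')$ for every mark $j$ seen on the run.

The relation $R_u$ depends only on which triples $(q,q',\text{set of marks})$ are realized by runs on $u$. So there are finitely many such relations, and each is definable.

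The relation for the empty word contains the identity, and a transition of colour $c$ belongs to $R_c$. Splitting a run on $uu'$ into its two parts shows that $R_u(s,s')$ and $R_{u'}(s',s'')$ imply $R_{uu'}(s,s'')$.

For states $g,g'$ of $\mathcal B$, define
$$(s,g)\sqsupseteq(s',g')\iff R_u(s,s')\text{ for some word }u\text{ that leads }\mathcal B\text{ from }g\text{ to }g'.$$
This is a finite disjunction of definable relations. By the preceding paragraph, it is a preorder containing the edges of $P\times\mathcal B$.

Suppose $(s_0,g_0)\sqsupseteq(s_1,g_1)\sqsupseteq\cdots$ is a bad sequence. For step $t$ choose a witnessing word $u_t$, taking the colour of the transition whenever the step is an edge. The word $u_0u_1\cdots$ is infinite and belongs to $L(\mathcal B)$, hence to $L(\mathcal A)$. After discarding finitely many steps, we get a run of $\mathcal A$ on it that sees every mark infinitely often.

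Let $q_t$ be the state of this run before $u_t$. Then $(s_t,q_t)\succeq(s_{t+1},q_{t+1})$ for all $t$. For each $j$, infinitely many of these steps belong to $\succ_j$. Choose disjoint infinite sets of such steps, one set for each $j$, and insert the witnessing marked edges. The result is a bad sequence for $\succeq$, a contradiction. ∎

**Theorem 4 (completeness for local proofs).** Over every structure with an infinite domain, the following are equivalent.

- (a) $\mathsf{Duel}(P,\phi)$ has a definable solution.
- (b) $P\models\phi$ has a local proof.
- (c) Some finite abstraction of $P$ proves $\phi$.

*Proof.* **(a) implies (b).** Let $M$ consist of $0$ and the memory values used by $win$. This set is finite by Clauses 10 and 11. Clauses 1–6 remain true when memory variables are restricted to $M$, since the witness in Clause 4 satisfies $win$.

All variables other than program variables now have finite range. Fixing their values turns $win$, $ask$ and $reach$ into finitely many unary symbols, and $go$ and $step$ into finitely many binary symbols. Clauses 1–6 become one-step premises.

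The marked graph $e$ is the product of $P$ with a monitor whose states are the values of $(b,d,m,x)$. Lemma 3 gives a definable certificate for it. The resulting rule is sound by Lemma 2.

**(b) implies (c).** Use the interpretation and the monitor of the local proof. A concretization has only types that occur in $P$, so it satisfies the one-step premises. It also satisfies the liveness premise, and therefore $\phi$.

**(c) implies (a).** Let $\mathcal A$ be the monitor of the abstraction. We obtain a strategy from a finite game and then write it as a solution.

*Step 1: the finite game.* Positions are triples $(a,b,d)$, where $a$ is a state colour occurring in $P$. A position determines a letter. It is *initial* if $a$ contains $init$ and $start$ holds. A round proceeds as follows.

1. Refuter chooses a type $(a,C)$ that occurs in $P$.
2. Either Prover issues a legal challenge $d'$ and Refuter chooses $c\in C$, or Prover chooses $c\in C$ and $d'=*$.
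3. Let $a'$ be the target colour of $c$. Refuter chooses $b'$ subject to $ok$, and the new position is $(a',b',d')$.

A player who cannot move loses. Refuter wins an infinite play iff its letter sequence is in $\Theta$ and its sequence of transition colours is not in $L(\mathcal A)$.

*Step 2: Prover wins from every initial position.* Otherwise Refuter has a winning strategy from one of them, by Fact 3. Let $K$ be the tree of finite plays that follow this strategy and consist of complete rounds. Interpret the symbols on its nodes and edges according to the colours in the plays.

At each node the strategy selects a type $(a,C)$. Every outgoing edge has a colour in $C$. Every colour in $C$ occurs, because Prover may choose it. So the node has type $(a,C)$ in $K$.

Every infinite path of $K$ is a suffix of a play won by Refuter, so its colour sequence is not in $L(\mathcal A)$. Thus $K$ is a concretization, and its root, which is initial, satisfies $\phi$. But Refuter can answer every legal challenge, so $K$ is also a refutation tree. This contradicts (A2).

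*Step 3: the strategy predicates.* Fix a finite-memory strategy $\sigma$ that wins from all initial positions. Identify its memory values with domain elements, the initial one with $0$.

A *configuration* is a position together with a memory value. It is initial if the position is initial and the memory value is $0$. Let $\mathcal G$ be the finite graph of configurations reachable from initial ones under $\sigma$. It has a $c$-edge from $g$ to $g'$ if some round consistent with $\sigma$ leads from $g$ to $g'$ with colour $c$.

For $w=(v,b,d,m)$, let $\hat w$ result from replacing $v$ by its colour. Define:

- $win(w)$ iff $\hat w$ is a vertex of $\mathcal G$.
- $ask(w,d')$ iff $win(w)$ holds and $\sigma$ issues $d'$ at $\hat w$ when Refuter chooses the type of $v$.
- $go(w,v',d')$ iff $win(w)$ and $next(v,v')$ hold, and either $ask(w,d')$ holds, or $d'=*$ and $\sigma$ answers the type of $v$ at $\hat w$ with the colour of $(v,v')$.
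- $step(w,w')$ iff $next(v,v')$ holds and $\mathcal G$ has an edge from $\hat w$ to $\hat w'$ with the colour of $(v,v')$.

There are finitely many colours and types, and each is definable. Hence these four relations are definable.

Clauses 1 and 3 hold by definition. For Clause 2, the type of $v$ is an allowed choice for Refuter at $\hat w$, so $\sigma$ has an answer to it. The answer is either a legal challenge or the colour of an actual transition from $v$. For Clause 4, the body describes a complete round consistent with $\sigma$, and we take the updated memory value as $m'$. Inequality on the memory values satisfies Clauses 10 and 11.

*Step 4: the liveness predicates.* Define a monitor $\mathcal B$ on pairs $(g,x)$. It has a $c$-transition from $(g,x)$ to $(g',x')$ when $\mathcal G$ has a $c$-edge from $g$ to $g'$ and $\tau(x,g,x')$ holds. The transition is marked when $acc(x)$ holds. Keep only the pairs reachable from those with $g$ initial and $\iota(x)$ true.

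A run of $\mathcal B$ with infinitely many marks extends backwards to such an initial pair. It then describes a play that follows $\sigma$ and whose letter sequence is in $\Theta$. Prover wins this play, so its colour sequence is in $L(\mathcal A)$. Membership in $L(\mathcal A)$ does not depend on finite prefixes, so $L(\mathcal B)\subseteq L(\mathcal A)$. Lemma 4 gives a definable certificate $\sqsupseteq$ for $P\times\mathcal B$.

Let $reach(w,x)$ hold iff $(\hat w,x)$ is a state of $\mathcal B$. Clauses 5 and 6 follow. For $y$ satisfying $reach$, put $h(y)=(v,(\hat w,x))$. The map $h$ sends $e$-edges to edges of $P\times\mathcal B$ and preserves marks. Define
$$r(y,y'')\iff reach(y)\wedge\exists y':\ e(y',y'')\wedge acc(x')\wedge h(y)\sqsupseteq h(y').$$
Clause 7 holds by reflexivity of $\sqsupseteq$, and Clause 8 by transitivity. The image under $h$ of an infinite $r$-chain, with its witnesses inserted, would be a bad sequence. Hence $r$ is well-founded and Clause 9 holds. ∎

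### 3.4 Logical consequence and comparison with Trans

**Theorem 5.**

1. Suppose every transition system that satisfies $\phi_1,\dots,\phi_k$ also satisfies $\phi$. If each $\mathsf{Duel}(P,\phi_i)$ has a definable solution, then so does $\mathsf{Duel}(P,\phi)$. The $\phi_i$ may contain atoms that do not occur in $\phi$.
2. If a clause set produced by $\mathsf{Trans}$ for $P$ and $\phi$ has a definable solution, then so does $\mathsf{Duel}(P,\phi)$.

*Proof.* For Part 1, take local proofs of the $\phi_i$ and rename their auxiliary symbols apart. Unite their premises and merge their monitors. The resulting rule is sound for $\phi$ and applies definably to $P$. Now use Theorem 4.

For Part 2, we turn the clauses of $\mathsf{Trans}$ into a local rule. In each subproblem of $\mathsf{Trans}$, a state $y$ consists of $v$ and some Boolean variables. The transition relation $N(y,y')$ is $next(v,v')$ conjoined with a Boolean combination of these variables, atoms and state predicates, evaluated at the two ends.

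Fix the values of the Boolean variables in all possible ways. The state predicates become unary symbols, and the predicates $r_i$ of Rule 7 become binary symbols. Every clause becomes a set of one-step premises, except for two groups, which we replace by monitors.

*Rule 6 of [6].* Here $p$ is closed under $N$ by a one-step premise, and $J_1,\dots,J_k$ are the fairness conditions of the subproblem. If there are none, read $k=1$ and $J_1=true$. The exceptional clauses are
$$N(y,y')\to t(y,y'),\qquad t(y,y')\wedge N(y',y'')\to t(y,y''),$$
$$p(y_0)\wedge\bigwedge_{i=1}^k\big(t(y_{i-1},y_i)\wedge J_i(y_i)\big)\to r(y_0,y_k),\qquad dwf(r).$$
Replace them by the monitor with edges $p(y)\wedge N(y,y')$, where an edge has mark $i$ if $J_i(y)$ holds. Define
$$y\succeq y'\iff\forall z:\ t(z,y)\to t(z,y').$$
This definable preorder contains $N$.

Suppose it has a bad sequence. If an edge $(z,z')$ occurs in that sequence before an edge with source $u$, then $t(z,z')$ and $z'\succeq u$, so $t(z,u)$. Select successive edges with marks $k,1,2,\dots,k,1,2,\dots$. The sources of the edges selected for mark $k$ are then related by $r$, each to every later one. This contradicts Fact 1, so $\succeq$ is a certificate.

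*Rule 7 of [6].* The exceptional clauses say that each $r_i$ is transitive and satisfies $dwf(r_i)$. Replace them by the monitor with edges $N\wedge r_i$, all marked. By Fact 1, the reflexive closure of $r_i$ is a certificate.

It remains to show that the rule is sound. Let a transition system $K$ satisfy its premises. In the first group, interpret $t$ as the transitive closure of $N$, and $r$ as the least relation satisfying its implication. An infinite $r$-chain would give an $N$-path inside $p$ that meets every $J_i$ infinitely often. So $r$ is well-founded.

In the second group, replace $r_i$ by the transitive closure of $N\wedge r_i$, which is well-founded. The only other clause mentioning $r_i$ uses it positively and on $N$-steps, so that clause remains true.

Thus the clauses of $\mathsf{Trans}$ are satisfiable in $K$. The soundness theorem [6, Theorem 2] states, for an arbitrary theory, that satisfiability of these clauses implies the specification. Hence $K\models\phi$, and Theorem 4 applies. ∎

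Once an order of applying the translation rules is fixed, the local rule obtained from $\mathsf{Trans}$ depends only on $\phi$ and the number of fairness conditions.

## 4 Case study 1: Verifying a halving loop

Consider the following program over linear integer arithmetic. Initially $z\ge1$ and the Boolean variable $c$ is false. After the loop, the final state repeats forever.

```
while z >= 2:
    z := floor(z / 2)
    c := not c
```

Let $done$ be the assertion $z\le1$, and let
$$\phi=EF(done\wedge c)\ \vee\ EF(done\wedge\neg c).$$
This formula is equivalent to $EF\,done$, which $\mathsf{Trans}$ proves by ranking with $z$.

For $\phi$ itself, $\mathsf{Trans}$ introduces one predicate per disjunct and the clause $init\to aux_1\vee aux_2$. In any solution, each $aux_i$ implies its disjunct. Every initial state satisfies exactly one disjunct. Hence, on initial states, $aux_1$ must define
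$$\{z\ge1:\lfloor\log_2z\rfloor\text{ is odd}\}.$$
This set is not ultimately periodic, so it is not definable. Thus $\mathsf{Trans}$ has no definable solution. The same argument applies to the tautology $EF(done\wedge c)\vee AG\neg(done\wedge c)$.

In contrast, $\phi$ has a local proof. Its only one-step premise says that every state has a successor. Its monitor has one state and a marked loop labelled $\neg done(v)$, and $z\ge z'$ is a certificate. By Theorem 4, $\mathsf{Duel}(P,\phi)$ has a definable solution. In the game, Refuter must deny both disjuncts, and Prover only has to follow the program until $done$ holds.

## 5 CTL\* synthesis from partial programs

A partial program $\langle P,H\rangle$ has condition holes and assignment holes [6, Section 5]. A *resolving function* $\Psi$ fills each condition hole with a set and each assignment hole with a total relation. The completed program is $P_\Psi$.

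As in [6], let $P_U$ be the program with an uninterpreted predicate in each hole. Let $\Delta_a$ be the clauses requiring the assignment predicates to be total. Put
$$\Delta^{*}=\Delta_a\cup\mathsf{Duel}(P_U,\phi).$$

**Theorem 6 (synthesis).** A filling $\Psi$ extends to a solution of $\Delta^*$ iff it is a resolving function and $P_\Psi\models\phi$. It extends to a definable solution iff it is a definable resolving function and $P_\Psi\models\phi$ has a local proof. In particular, every filling obtained from a definable solution of the synthesis clauses of [6] is also obtained from a definable solution of $\Delta^*$.

*Proof.* The clauses $\Delta_a$ hold exactly for resolving functions. Substituting $\Psi$ into the remaining clauses gives $\mathsf{Duel}(P_\Psi,\phi)$. Apply Theorems 2–4. The same substitution into the clauses of [6] gives the output of $\mathsf{Trans}$ for $P_\Psi$, so the last claim follows from Theorem 5. ∎

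## 6 Case study 2: The limits of fixed proof rules

The local rule extracted from a solution of $\mathsf{Duel}$ grows with the memory that the solution uses. We now ask whether one rule could serve all programs.

Say that a local rule *matches* $\mathsf{Duel}$ for $\phi$ over $\mathcal M$ if it is sound for $\phi$ and applies definably to every program $P$ over $\mathcal M$ for which $\mathsf{Duel}(P,\phi)$ has a definable solution.

### 6.1 Rotating counters

Let $\mathcal C$ be the partial order consisting of countably infinitely many disjoint copies of $(\mathbb N,<)$. It is interpretable in linear integer arithmetic, so its theory is decidable. Successor and predecessor within a copy are definable. Let $goal$ say that the variable $v_0$ is the least element of its copy.

**Theorem 7.** No local rule matches $\mathsf{Duel}$ for $EF\,goal$ over $\mathcal C$.

*Proof.* For a prime $k$, let $P_k$ have variables $v_0,\dots,v_{k-1}$, with all states initial. Its transitions are
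$$g_0(v)=(v_1,\dots,v_{k-1},v_0),\qquad g_1(v)=g_0(v_0-1,\ v_1+1,\ v_2,\dots,v_{k-1}),$$
where $g_1$ is enabled iff $goal$ is false.

*A local proof.* Use binary symbols for $g_0$ and $g_1$. The premises say that every state has a $g_0$-successor, and that every state violating $goal$ has a $g_1$-successor. The monitor is a cycle on $0,\dots,k-1$ that reads $g_1g_0^{k-1}$, with the $g_1$-edge marked.

The rule is sound, because from a state violating $EF\,goal$ one could follow this cycle forever. With indices taken modulo $k$, a certificate is
$$(v,j)\succeq(v',j')\iff v_{-j}\ge v'_{-j'}.$$
Indeed, the tracked entry decreases on the marked edge and is unchanged on the others. By Theorem 4, $\mathsf{Duel}(P_k,EF\,goal)$ has a definable solution.

*No rule serves all $k$.* Let $R$ be sound for $EF\,goal$, with a monitor $\mathcal A$ that has $N$ states and $\kappa$ marks. Choose a prime $k>\kappa N$ and suppose that $R$ applies definably to $P_k$.

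Call a state *deep* if its entries have height at least $L$ and lie in distinct copies containing no parameter of the interpretation. For large $L$, all deep states satisfy the same formulas, with these parameters, up to any fixed quantifier rank. This follows by playing the Ehrenfeucht–Fraïssé game separately in each copy, since $(\mathbb N,<,i)$ and $(\mathbb N,<,j)$ agree up to a given rank once $i$ and $j$ are large.

The maps $g_0$ and $g_1$ are definable. We can therefore choose $L\ge1$ so that all deep states have the same colour $a$, and their $g_i$-transitions have the same colour $c_i$. Both $c_i$ have target colour $a$, since some deep states have only deep successors.

Take the infinite binary tree in which every node has colour $a$ and outgoing edges coloured $c_0$ and $c_1$. It satisfies the one-step premises and violates $EF\,goal$. By soundness, it violates the liveness premise. So $\mathcal A$ has a closed walk over $\{c_0,c_1\}$ that sees all marks. Joining one edge for each mark by shortest paths gives such a walk of length $l$, where $1\le l\le\kappa N<k$. Let $u$ be a corresponding word over $\{g_0,g_1\}$.

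Execute $u^k$ from a deep state whose heights are at least $L+k^2$. At time $t$, the first two entries are the original entries numbered $t$ and $t+1$ modulo $k$. An occurrence of $g_1$ at place $i$ of $u$ is executed at times $i,i+l,\dots,i+(k-1)l$, which cover all residues modulo $k$. It therefore decrements every entry once and increments every entry once.

Thus the execution stays deep and returns to its starting state. Repeating it violates the liveness premise in $P_k$, a contradiction. ∎

### 6.2 Linear integer arithmetic

Let $a_1,\dots,a_n$, $head$ and $end$ be Boolean program variables. The following formula has size $O(n)$:
$$\phi_n=EF\Big(head\wedge\bigwedge_{i=1}^n\big(a_i\leftrightarrow F(end\wedge a_i)\big)\Big).$$

**Theorem 8.** Every local rule that matches $\mathsf{Duel}$ for $\phi_n$ over linear integer arithmetic has at least $2^{2^n-n}$ unary symbols.

*Proof.* We say that a state *carries* the word $a_1\cdots a_n$. Put $l=2^{n-1}$. For each nonempty family $\mathcal F$ of $l$-element subsets of $\{0,1\}^n$, define a program $P_{\mathcal F}$. It has an integer variable $z$, initially any positive value, and the following locations.

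- For each $S\in\mathcal F$ there is a chain of $l$ locations. They satisfy $head$ and carry the words of $S$. The first is initial, and the last leads to a common location $hub$.
- From $hub$ the program may move to $(U,0)$ for any $U\in\mathcal F$.
- At $(U,j)$, if $z\ge2$, it sets $z:=\lfloor z/2\rfloor$ and moves to $(U,(j+1)\bmod l)$. Otherwise it moves to a final location that satisfies $end$, carries word number $j$ of $U$, and repeats forever.

Elsewhere $head$ and $end$ are false and $z$ is unchanged. A path from the chain for $S$ witnesses $\phi_n$ iff its final word belongs to $S$.

*A local proof.* Use one unary symbol per location. The premises describe the initial locations, the atoms at each location, and the allowed moves between locations. They also say that every state at a location has a successor, and that a state at $hub$ has a successor at each $(U,0)$. The monitor excludes halving forever, with certificate $z\ge z'$. The rule is sound, because from the chain for $S$ one can choose $U=S$.

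*The lower bound.* By Theorem 4, a matching rule $R$ applies definably to every $P_{\mathcal F}$. At each location, the state colour is an ultimately periodic function of $z\ge1$. Choose an infinite arithmetic progression $Z_{\mathcal F}$ of positive integers on which all these functions are constant. Let $\alpha(\mathcal F)$ be the resulting colour at $hub$. We claim that $\alpha$ is injective.

Suppose that $\alpha(\mathcal F)=\alpha(\mathcal F')$ and $S\in\mathcal F\setminus\mathcal F'$. Each $U\in\mathcal F'$ contains a word outside $S$. The run from $((U,0),z)$ ends with word number $\lfloor\log_2z\rfloor\bmod l$ of $U$. The progression $Z_{\mathcal F'}$ meets every interval $[2^t,2^{t+1})$ with $t$ large. So there is $z_U\in Z_{\mathcal F'}$ whose run ends with a word outside $S$.

Build a transition system $K$ from three parts, keeping all colours:

- the chain for $S$ in $P_{\mathcal F}$, at a value in $Z_{\mathcal F}$, including its edge into $hub$;
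- the state at $hub$ in $P_{\mathcal F'}$, at a value in $Z_{\mathcal F'}$, with its outgoing edges;
- after the edge into $(U,0)$, the run of $P_{\mathcal F'}$ from $((U,0),z_U)$.

The state colours agree where the parts are joined. Every state of $K$ therefore has a type from one of the two programs, and the one-step premises hold. Every infinite path eventually follows a path of $P_{\mathcal F'}$, so the liveness premise holds too. Yet the first state of the chain is initial and violates $\phi_n$. This contradicts the soundness of $R$ and proves the claim.

Let $B=\binom{2^n}{2^{n-1}}$. There are $2^B-1$ families. If $R$ has $N$ unary symbols, then $2^N\ge2^B-1$. Since $B\ge2$, it follows that $N\ge B\ge2^{2^n-n}$. ∎

A predicate with $j$ extra Boolean arguments stands for $2^j$ unary symbols. Hence no translation of polynomial size can match $\mathsf{Duel}$ over the integers if, like $\mathsf{Trans}$, it describes a fixed local rule using only Boolean auxiliary variables.

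## 7 Conclusion

Over any infinite structure, one polynomial set of EHCs has a definable solution exactly when the verification problem has a local proof. Within this class of proofs, success depends only on the program, the meaning of the specification and the assertion language. Fixed local rules cannot reach this strength in general.

The results concern the existence of definable solutions, and make no claim about how quickly a solver finds them. We leave open whether a polynomial translation for CTL\* can also capture rules that count successors, such as rules that exploit determinism.

## A Appendix: The modal μ-calculus

**Theorem 9.** For closed formulas of the modal $\mu$-calculus there is a translation, with the same eleven clauses, for which Theorems 1–4, Part 1 of Theorem 5, and the two equivalences of Theorem 6 hold.

*Proof.* These formulas are bisimulation invariant. It therefore suffices to give an adequate game with a polynomial description.

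Let $\chi$ be the negation normal form of $\neg\phi$, with each variable bound once. We use the standard evaluation game [1]: a state satisfies $\chi$ iff the verifier wins from it, and one positional strategy wins from all of the verifier's winning positions. An infinite sequence of subformulas is *good* if the outermost variable unfolded infinitely often is a $\nu$-variable.

*Claims.* A claim consists of a set $\Gamma$ of subformulas of $\chi$ and a choice of one disjunct for each disjunction. *Local edges* lead from a conjunction to both conjuncts, from a disjunction to the chosen disjunct, from a fixpoint formula to its body, and from a variable to its binder.

A claim is *consistent* at a state if $\Gamma$ is closed under local edges, its literals and constants are true there, and every infinite path of local edges in $\Gamma$ is good.

*Rules.* The challenges are the subformulas $\Diamond\delta$, and a challenge is legal if it belongs to $\Gamma$. The condition $start$ requires $d=*$, consistency, and $\chi\in\Gamma$. The condition $ok$ requires the new claim to be consistent, and to contain $\delta$ whenever $\Box\delta\in\Gamma$ or $\Diamond\delta$ is the new challenge.

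A *trace* follows local edges within a claim and these modal steps between consecutive claims. The set $\Theta$ consists of the letter sequences in which every trace that crosses infinitely many rounds is good.

*Adequacy.* For (A1), Refuter fixes a positional winning strategy of the verifier. At each state he claims the subformulas from which it wins. He uses it to choose disjuncts and to answer challenges. Every trace is a play of this strategy from a winning position. So his claims are consistent and $\Theta$ holds.

For (A2), the verifier plays on a refutation tree by using the chosen disjuncts and, at $\Diamond\delta$, a child for that challenge. Every play from the root stays within the claimed sets, so the verifier wins all finite plays. An infinite play either eventually stays at one node, and is good by consistency, or follows an infinite branch, and is good by $\Theta$. Hence the root satisfies $\chi$.

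*Size.* A nondeterministic Büchi automaton with polynomially many states recognizes the complement of $\Theta$. It guesses a trace, remembering the modal subformula at which the trace leaves each claim. It also guesses a $\mu$-variable that is unfolded infinitely often and is, from some point on, the outermost one unfolded. Its transitions can be checked in polynomial time by graph search.

Rank-based complementation [15] yields a Büchi automaton for $\Theta$ whose states have polynomially many bits. Its initial states, transitions and accepting states can be checked in polynomial time, as can $start$ and $ok$.

Each of these checks is expressed by a Boolean formula of polynomial size with existentially quantified auxiliary bits. The checks occur only in clause bodies, where those bits become ordinary clause variables. The condition $legal$ is a direct membership test. Thus the clauses can be computed in polynomial time. ∎
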